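# Subgroup Rank-1 Lattices: The Exact Convergence Exponent at the Worst Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-1 lattice rule approximates an integral over $[0,1)^d$ from $n$ function values. If the entries of its generating vector lie in a multiplicative subgroup $H$ of prime order $m$ modulo $n$, feature maps built on its points can be applied in $O(n\log m)$ time. However, the pool of generating vectors then no longer grows with $n$. We determine how much accuracy such a pool guarantees at every modulus.

For the squared worst-case error in the Korobov space of smoothness $\alpha$, the best known guarantee has exponent $\alpha/(3(d-1))$, and the moduli $n=\Phi_m(b)$ exclude every exponent above $\alpha/d$. We prove that $\alpha/d$ is the correct limit: for every $\epsilon>0$, every prime $m\ge m_0(d,\epsilon)$ and every admissible $n$, some $\mathbf z\in H^d$ has squared error $O(n^{-\alpha/d+\epsilon})$. Vectors of Korobov's power form reach the same exponent on all two-dimensional projections simultaneously. For $d=2$ and every odd prime $m$, we also show that the geometric mean of the squared errors over the pool has worst-case exponent exactly $\alpha(m+1)/(4(m-1))$.

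## 1 Introduction

Kernel approximation and linearized attention require integrals of functions that are available only through their values. Rank-1 lattice rules estimate such integrals from the points $\{l\mathbf z/n\}$, $0\le l<n$. A search over all generating vectors $\mathbf z$ gives squared worst-case error $O(n^{-\alpha+\epsilon})$ in the Korobov space of smoothness $\alpha$ (Kuo, 2003).

Lyu (2026a) proposed taking $\mathbf z=(1,t,\dots,t^{d-1})$, where $t$ has a fixed prime order $m$ modulo $n$. The point set then splits into cycles of length $m$, and products with its feature matrix reduce to short FFTs. That paper proves the rate $n^{-(\alpha-1)/(m-1)}$ and improves the constant by averaging over the $m-1$ generators of $H=\langle t\rangle$.

Choosing from the pool gains more than a constant. Lyu (2026b) showed that at every admissible prime the best generator has exponent at least $\alpha/(3(d-1))$. The same work gives an obstruction: at a prime $n=1+b+\dots+b^{m-1}$, every generator has squared error at least $n^{-\alpha/d}$. The two exponents differ by a factor that tends to $3$ as $d$ grows. This leaves open whether other moduli are substantially worse.

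We show that they are not, once $m$ is large and any $d$ elements of $H$ may serve as coordinates. This freedom costs nothing in the fast transform, which already computes all $m$ columns.

The proof rests on a trade-off. Suppose that all candidate vectors have short aliasing relations. Gallai's theorem arranges many such relations, of nearly equal sizes, in a grid. The grid splits $n$ into two factors. Modulo the first, an element of $H$ is a root of a polynomial whose complex roots have very small height. The second divides determinants formed from the relations. For a suitably placed grid, the two factors together have logarithm at most about $d$ times the logarithmic size of one relation.

### 1.1 Contributions

1. **A structure theorem for grids of relations (Section 5).** Proposition 3 gives the factorization just described, for an arbitrary modulus.

2. **The exact exponent of the best generating vector (Section 6).** For every $\theta<1/d$ and every large prime $m$, each admissible modulus has a vector in $H^d$ with Zaremba index above $n^\theta$ (Theorem 7). The value $1/d$ cannot be increased (Corollary 9). The same holds for the two-dimensional projections of a power-form vector. In particular, for $d=2$ the power-form exponent rises from $\alpha/3$ to the optimal limit $\alpha/2$.

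3. **The exact gain from averaging (Section 7).** For $d=2$ and every odd prime $m$, the product of the Zaremba indices over the pool is at least $m^{-m/2}n^{(m+1)/4}$. The exponent of $n$ is sharp (Theorem 10).

**Scope and relation to earlier work.** Our error bounds are unconditional and include all prime moduli considered by Lyu. Their sharpness is unconditional over the class of moduli in Definition 1, which also contains composites. Over primes alone, sharpness follows from Bunyakovsky's conjecture. The obstruction is due to Lyu (2026b); the matching bounds are new.

The threshold $m_0$ is effective but very large, so Theorem 7 does not address the practical choice $m\approx2d$. For $d\ge3$, we do not determine the exponent of the full error for vectors of exact power form.

**Organization.** Section 2 discusses related work, and Sections 3 and 4 fix the setting. Sections 5–7 prove the three results above. Section 8 concludes.

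## 2 Related Work

**Subgroup lattices and fast transforms.** Lyu, Yuan and Tsang (2020) used subgroups to construct lattices in closed form. The fixed-order transform and its first convergence analysis are in Lyu (2026a). For arbitrary generating vectors at prime $n$, Dick, Kuo, Le Gia and Schwab (2015) had given an $O(n\log n)$ transform.

**Convergence for a fixed order.** The closest work is Lyu (2026b). It proves the exponent $\alpha/(m-1)$ for every generator, and nearly optimal rates at most primes. Its Theorem D.2 obtains $\alpha/(3(d-1))$ at every prime by comparing Mahler measures for $t^k$ and $t^{2k}$. For $m\ge 2d+1$, its Theorem 4.10 gives the exponent $2\alpha/(m+1)$ for two-dimensional projections. Its Theorem D.1 constructs good vectors from a small rational representative of a generator. Our Lemma 5 extends that idea to algebraic representatives and to systems of relations.

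**Small fractions in subgroups.** Moshchevitin and Ushanov (2009) and Ushanov (2012) found good lattice points in large subgroups. Bourgain, Konyagin and Shparlinski (2011) bounded the number of small fractions in cosets of small subgroups. Borda, Munsch and Shparlinski (2023) used the cyclotomic norm bound for such fractions to study Dedekind sums.

**Lifting and determinants.** Lifting a configuration modulo a prime to characteristic zero is a familiar principle (Bilu, Lev and Ruzsa, 1998; Grosu, 2014). Here the precise cost of the lift matters. Section 7 combines the ideal-divisibility argument of Lyu (2026a) with a divisible determinant, in the spirit of Heath-Brown (2002).

## 3 Preliminaries

Fix $d\ge2$ and $\alpha>1$. Constants denoted by $C$ or hidden in $O(\cdot)$ within proofs depend only on $d$.

### 3.1 The Korobov space and worst-case error

Put $r(\mathbf h)=\prod_{a=1}^d\max(1,|h_a|)$. The Korobov space has squared norm $\sum_{\mathbf h\in\mathbb Z^d}r(\mathbf h)^\alpha|\hat F(\mathbf h)|^2$.

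Let $\mathbf z$ be a vector of units modulo $n\ge2$. A *relation* for $\mathbf z$ is a nonzero $\mathbf h\in\mathbb Z^d$ with $\mathbf h\cdot\mathbf z\equiv0\pmod n$. The squared worst-case error $e^2(\mathbf z)$ of the lattice rule is the sum of $r(\mathbf h)^{-\alpha}$ over all relations.

The *Zaremba index* $\varrho(\mathbf z)$ is the least value of $r$ on a relation. We write $\varrho_2(\mathbf z)$ for the least value on a relation with at most two nonzero entries. A relation with $r(\mathbf h)<n$ has at least two nonzero entries. By Niederreiter (1992, Theorem 5.34),

$$
2\varrho(\mathbf z)^{-\alpha}\le e^2(\mathbf z)\le C_{d,\alpha}(\log n)^{d-1}\varrho(\mathbf z)^{-\alpha}. \tag{1}
$$

### 3.2 Heights

For a nonzero vector $\mathbf y$ over a number field $\mathbb F$, the projective height is

$$
\operatorname{ht}[\mathbf y]=\frac1{[\mathbb F:\mathbb Q]}\sum_{p\le\infty}\ \sum_{\iota:\mathbb F\to\overline{\mathbb Q}_p}\log\max_i|\iota(y_i)|_p .
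$$

It is nonnegative and invariant under scaling. For an algebraic number $\tau$, put $\operatorname{ht}(\tau)=\operatorname{ht}[(1,\tau)]$. We use three standard facts (Bombieri and Gubler, 2006, Chapter 1).

- **(H1)** For $k\ge0$, $\operatorname{ht}(\tau^k)=k\operatorname{ht}(\tau)$. The height vanishes only at $0$ and at roots of unity.
- **(H2)** Let $\varphi\in\mathbb Z[x]$ be primitive and irreducible, with leading coefficient $\varphi_*$ and roots $\tau_1,\dots,\tau_g$. Then $g\operatorname{ht}(\tau_1)=\log\big(|\varphi_*|\prod_i\max(1,|\tau_i|)\big)$.
- **(H3)** The heights of the roots of a nonzero polynomial $W$, counted with multiplicity, sum to at most $\operatorname{ht}[W]+(\deg W)\log2$. Here $W$ is identified with its coefficient vector.

The *length* of an integer polynomial is the sum of the absolute values of its coefficients.

### 3.3 Gallai's theorem

For all $d,R,q$ there is an $N$ such that every $q$-colouring of $\{0,\dots,N\}^d$ contains a monochromatic set $\mathbf u+\kappa\{0,\dots,R\}^d$ with $\kappa\ge1$. The one-dimensional case is van der Waerden's theorem. See Graham, Rothschild and Spencer (1990, Chapter 2).

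## 4 Subgroup rank-1 lattices

**Definition 1 (Admissible pair).** Let $m$ be prime. A pair $(n,t)$ is *admissible of order $m$* if

$$
n>1,\qquad t^m\equiv1\pmod n,\qquad \gcd(t-1,n)=1.
$$

We write $H=\langle t\rangle$ and consider generating vectors in $H^d$. Such a vector has *power form* if it equals $(1,\sigma,\dots,\sigma^{d-1})$.

For prime $n$, admissibility says that $t$ has order $m$. In general, every $\sigma\in H\setminus\{1\}$ has order $m$ modulo every prime divisor of $n$. These primes are therefore $1$ modulo $m$. In particular, $n>m$ and $\gcd(n,m)=1$.

Since $\sigma-1$ is a unit for each such $\sigma$, the nonzero residues split into $H$-orbits of size $m$. This is the only property of the modulus used by the transform of Lyu (2026a, Section 5). That transform treats all $m$ columns $(\{lt^k/n\})_l$ together. It therefore applies to every $\mathbf z\in H^d$ with distinct entries, in $O(n\log m)$ time.

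**Example 2 (Repunit moduli).** Let $\Phi_m(x)=1+x+\dots+x^{m-1}$. If $b\ge2$ and $b\not\equiv1\pmod m$, then $(\Phi_m(b),b)$ is admissible. Indeed, $\gcd(b-1,\Phi_m(b))=\gcd(b-1,m)=1$.

## 5 From a grid of relations to algebraic numbers of small height

### 5.1 Setting

Let $2\le j\le d$ and $R\ge2d$, and let $s,y_1,\dots,y_j$ be units modulo $n$. Fix real numbers $B_1,\dots,B_j\ge1$, numbered so that $B_j$ is the smallest. Assume that $B:=\prod_aB_a\le n$.

A *grid of side $R$* consists of integers $h_a(\mathbf i)$, for $\mathbf i\in\{0,\dots,R\}^j$, such that

$$
0<|h_a(\mathbf i)|\le B_a,\qquad \sum_{a=1}^jh_a(\mathbf i)s^{i_a}y_a\equiv0\pmod n. \tag{2}
$$

Let $E_1,\dots,E_j$ be the standard basis of $\mathbb Q[x]^j$. For $\mathbf w\in\mathbb Z[x]^j$, put $\pi(\mathbf w)=\sum_aw_a(s)y_a\in\mathbb Z/n\mathbb Z$. By (2), the vectors

$$
\mathbf g_{\mathbf i}=\sum_ah_a(\mathbf i)x^{i_a}E_a
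$$

lie in the kernel of $\pi$.

Let $n'\mid n$ and let $\xi\ne0$ be algebraic. A *$k$-frame at $\xi$ modulo $n'$, of size $A$*, is a list $\mathbf w_1,\dots,\mathbf w_k\in\mathbb Z[x]^j$ with the following properties:

- each $\mathbf w_i$ has degree at most $R$, and $\pi(\mathbf w_i)\equiv0\pmod{n'}$;
- the vectors $\mathbf w_i(\xi)$ are linearly independent over $\overline{\mathbb Q}$;
- every $k\times k$ minor of the list has length at most $A$.

### 5.2 Main result: a factorization of the modulus

**Proposition 3 (Structure of a grid).** Given a grid, there are an integer $\ell\ge0$ and a primitive polynomial $f\in\mathbb Z[x]$ of degree $D\ge0$, with $\ell+D\le j-1$, for which the following hold. Put

$$
n_f=\gcd(n,f(s)),\qquad c=n/n_f.
$$

**(a)** Every root of $f$ has height at most $C_1(\log n)/R$, where $C_1$ depends only on $d$.

**(b)** $c\le CB^{\ell+1}$.

**(c)** If $\xi\ne0$ and $f(\xi)\ne0$, there is an $(\ell+D+1)$-frame at $\xi$ modulo $n$ of size $CB$.

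**(d)** If $\xi\ne0$ and $f(\xi)=0$, there are two $(\ell+D)$-frames at $\xi$ modulo $n_f$, of respective sizes

$$
CB/B_j\qquad\text{and}\qquad CB^{\ell+1}B_j^{D-1}/c .
$$

**Proof.** *Step 1: a finite-dimensional module.* For $0\le i\le R$, let $\mathbf p_i=\mathbf g_{(0,\dots,0,i)}$. For $a<j$, let $\mathbf q_{i,a}$ be the grid vector whose index is $1$ in position $a$, $i$ in position $j$, and $0$ elsewhere. Let $\mathcal N$ be the $\mathbb Q[x]$-module generated by all these vectors, and put $\mathcal M=\mathbb Q[x]^j/\mathcal N$.

Let $V$ be the $\mathbb Q$-span of $E_1,\dots,E_{j-1}$. The coefficients in (2) are nonzero, so we can solve $\mathbf p_i$ for $x^iE_j$ and then solve $\mathbf q_{i,a}$ for $xE_a$. This gives $v_i\in V$ and a linear map $T_i:V\to V$ such that the $\mathbb Q$-span of $\mathbf p_i,\mathbf q_{i,1},\dots,\mathbf q_{i,j-1}$ is the span of

$$
x^iE_j-v_i\qquad\text{and}\qquad xv-T_iv\quad(v\in V). \tag{3}
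$$

For $i<R$, let $G_i\subset V$ be spanned by $T_iv_i-v_{i+1}$ and the vectors $(T_{i+1}-T_i)E_a$ with $a<j$. Define

$$
U_0=0,\qquad U_{i+1}=U_i+\sum_{\nu\ge0}T_i^\nu G_i,\qquad \ell_i=\dim U_{i+1}-\dim U_i .
$$

By induction, $U_i$ is $T_i$-invariant. Indeed, $U_{i+1}$ is then $T_i$-invariant and contains the image of $T_{i+1}-T_i$. The partial sums defining $U_{i+1}$ therefore increase strictly until they stabilize, so the terms with $\nu<\ell_i$ suffice.

Put $U=U_R$ and $\ell=\dim U=\sum_i\ell_i$. All $T_i$ induce the same map $T$ on $V/U$, and $v_i=T^iv_0$ there.

Call $x^\nu E_a$ a *column* of weight $B_a$. The weight of a set of columns is the product of their weights. A vector is *derivable* on a set of columns if it is a rational combination of those $x^\nu\mathbf p_i$ and $x^\nu\mathbf q_{i,a}$ that are supported on the set. Put

$$
\mathcal C(i,k)=\{x^\nu E_a:a<j,\ 0\le\nu\le k\}\cup\{x^{i+\nu}E_j:0\le\nu\le k\}.
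$$

The identities

$$
(T_{i+1}-T_i)v=(xv-T_iv)-(xv-T_{i+1}v),
$$

$$
T_iv_i-v_{i+1}=(x^{i+1}E_j-v_{i+1})-x(x^iE_j-v_i)-(xv_i-T_iv_i)
$$

show that $G_i$ is derivable on $\mathcal C(i,1)$. If $v\in V$ is derivable on $\mathcal C(i,k)$, then $T_iv=xv-(xv-T_iv)$ is derivable on $\mathcal C(i,k+1)$. Consequently,

$$
U\text{ is derivable on }\bigcup_{i:\,\ell_i>0}\mathcal C(i,\ell_i). \tag{4}
$$

In particular, $U\subset\mathcal N$. By (3), the natural map $V/U\to\mathcal M$ is onto. Conversely, let $x$ act as $T$ on $V/U$, send $E_j$ to $v_0$, and send every other $E_a$ to its own class. This module map kills (3) and is a left inverse. Hence

$$
\mathcal M\cong V/U,\qquad \dim\mathcal M=j-1-\ell. \tag{5}
$$

Let $f$ be a primitive generator of the annihilator of $E_j$ in $\mathcal M$. Its degree satisfies $D\le j-1-\ell$.

*Step 2: the roots of $f$.* Suppose $D\ge1$. The classes of $v_0,\dots,v_{D-1}$ form a basis of the submodule generated by $E_j$, which contains $v_R$.

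The space $U$ has a basis of vectors $T_i^\nu v$, where $\nu<d$ and $v$ is one of the listed generators of $G_i$. Each of these vectors, and each $v_i$, is obtained from integers of absolute value at most $n$ by $O(1)$ arithmetic operations. Expressing $v_R$ by Cramer's rule therefore gives a polynomial

$$
\lambda x^R-\sum_{\nu<D}\lambda_\nu x^\nu,\qquad\lambda\ne0,
$$

which is divisible by $f$ and has integer coefficients of absolute value at most $n^C$.

If $\xi$ is one of its roots, then at every nonarchimedean place

$$
|\lambda|\max(1,|\xi|)^{R-D+1}\le\max(|\lambda|,|\lambda_0|,\dots,|\lambda_{D-1}|).
$$

At archimedean places the same holds with an extra factor $d$. The product formula gives $(R-D+1)\operatorname{ht}(\xi)\le C\log n$. Since $R\ge2d$, this proves (a).

*Step 3: the weight of the columns.* Let $q$ be the number of indices with $\ell_i>0$. Choose $i_0$ among them, or put $i_0=0$ if $q=0$. Let

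$$
\mathcal C_0=\{E_1,\dots,E_{j-1},x^{i_0}E_j\}.
$$

Suppose $q\ge1$. Outside $\mathcal C_0$, the union in (4) has at most $\max_i\ell_i\le\ell-q+1$ columns for each $a<j$. It has at most $\ell+q-1$ such columns for $a=j$. Since $B_j^2\le B$, their total weight is at most

$$
(B/B_j)^{\ell-q+1}B_j^{\ell+q-1}=B^\ell(B_j^2/B)^{q-1}\le B^\ell.
$$

The bound $B^\ell$ also holds when $q=0$.

Put $i_1=\min(i_0,R-D)$. Let $\mathcal C$ consist of $\mathcal C_0$, the union in (4), and the columns $x^{i_1}E_j,\dots,x^{i_1+D}E_j$. One of these last $D+1$ columns lies in $\mathcal C_0$. Thus $|\mathcal C|=O(1)$, and

$$
\mathcal C\setminus\mathcal C_0\text{ has weight at most }B^\ell B_j^D. \tag{6}
$$

The vector $x^{i_1}f(x)E_j$ is derivable on $\mathcal C$. To see this, subtract suitable multiples of $\mathbf p_{i_1},\dots,\mathbf p_{i_1+D}$. What remains lies in $V\cap\mathcal N=U$.

*Step 4: a covolume bound.* Give $\mathbb R^{\mathcal C}$ the Euclidean norm obtained by dividing each coordinate by the weight of its column. Let $\mathcal L$ be the lattice generated by the vectors $x^\nu\mathbf p_i$ and $x^\nu\mathbf q_{i,a}$ supported on $\mathcal C$. They have norm at most $\sqrt d$. By Hadamard's inequality, the covolume of $\mathcal L$ in its span is at most $C$.

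The lattice $\mathcal L'=\mathcal L+\mathbb Z\,x^{i_1}f(x)E_j$ has the same span. Now $\pi(\mathcal L)=0$, whereas $\pi(x^{i_1}fE_j)=s^{i_1}f(s)y_j$ has additive order $c$. It follows that

$$
\operatorname{covol}(\mathcal L')\le C/c,\qquad \pi(\mathcal L')\equiv0\pmod{n_f}.
$$

Let $\mathcal L_0=\mathcal L'\cap\mathbb R^{\mathcal C_0}$. By (4) and (5), its rational span is $U\oplus\mathbb Q\mathbf p_{i_0}$. Its rank is therefore $\ell+1$.

The ratio $\operatorname{covol}(\mathcal L')/\operatorname{covol}(\mathcal L_0)$ is the covolume of the projection of $\mathcal L'$ orthogonal to $\mathcal L_0$. Projecting further onto the columns outside $\mathcal C_0$ is injective on that lattice and does not increase its covolume. The result consists of integer vectors, so a basis has a nonzero integer maximal minor. By (6), its covolume is at least $(B^\ell B_j^D)^{-1}$. Hence

$$
\operatorname{covol}(\mathcal L_0)\le CB^\ell B_j^D/c. \tag{7}
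$$

Fix a basis of $\mathcal L_0$. For $I\subset\{1,\dots,j\}$ with $|I|=\ell+1$, let $\Delta_I$ be its integer minor on the corresponding columns of $\mathcal C_0$. The Cauchy–Binet formula gives

$$
|\Delta_I|\le\operatorname{covol}(\mathcal L_0)\prod_{a\in I}B_a. \tag{8}
$$

Some $\Delta_I$ is nonzero. Since $I$ omits at least $D$ indices, $\prod_{a\in I}B_a\le B/B_j^D$. Combining (7) and (8) proves (b).

*Step 5: the frames.* Let $S\subset\overline{\mathbb Q}^{\,j}$ be spanned by all $\mathbf p_i(\xi)$ and $\mathbf q_{i,a}(\xi)$. Then $\overline{\mathbb Q}^{\,j}/S$ is the cokernel of $x-\xi$ on $\mathcal M\otimes\overline{\mathbb Q}$. By (5),

$$
\dim S=\ell+1+\operatorname{rank}(x-\xi).
$$

On the submodule $\overline{\mathbb Q}[x]/(f)$, the map $x-\xi$ has rank $D$ if $f(\xi)\ne0$, and rank $D-1$ otherwise. So $\dim S\ge\ell+D+1$ in case (c), and $\dim S\ge\ell+D$ in case (d).

Choose that many grid vectors, independent at $\xi$. Their minor on an index set $I$ has length at most $d!\prod_{a\in I}B_a$. This proves (c). It also gives the first frame in (d), because there $|I|=\ell+D\le j-1$.

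For the second frame, start with the basis of $\mathcal L_0$. Evaluation at $\xi\ne0$ only rescales its columns, so the evaluated vectors are independent. They lie in $S$. Since $D\ge1$ in case (d), we can complete the basis by grid vectors to a list of $\ell+D$ vectors independent at $\xi$. By Laplace expansion and (8), every minor has length at most $C\operatorname{covol}(\mathcal L_0)B/B_j$. Now apply (7). ∎

## 6 The convergence exponent of the best generating vector

Proposition 3 produces small frames. We next place the grid so that every frame must be large.

### 6.1 Algebraic tools: resultants and Wronskians

**Lemma 4 (Divisibility lowers the height).** Let $\varphi\in\mathbb Z[x]$ be primitive and irreducible, of degree $g\ge1$, with root $\tau$. Let $\mathbf P$ be a vector of integer polynomials of degree at most $\Delta\ge1$ and length at most $A$, with $\mathbf P(\tau)\ne0$. Suppose that, for an integer $\sigma$, the positive integer $n_1$ divides $\varphi(\sigma)$ and every $P_i(\sigma)$. Then

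$$
\operatorname{ht}[\mathbf P(\tau)]\le\log A+\Delta\operatorname{ht}(\tau)-\frac{\log n_1}{g}.
$$

**Proof.** Introduce variables $X_i$, and take the resultant at formal degrees $g$ and $\Delta$:

$$
\operatorname{Res}_x\Big(\varphi,\sum_iX_iP_i\Big)=\varphi_*^\Delta\prod_{\varphi(\tau')=0}\sum_iX_iP_i(\tau').
$$

It lies in the ideal of $\mathbb Z[\mathbf X,x]$ generated by its two arguments. Substituting $x=\sigma$ shows that $n_1$ divides all its coefficients. For each prime $p$, Gauss's lemma then gives

$$
|\varphi_*|_p^\Delta\prod_{\tau'}\max_i|P_i(\tau')|_p\le|n_1|_p.
$$

At $p=\infty$, the left side is at most $A^g\exp(g\Delta\operatorname{ht}(\tau))$, by (H2). Multiply over all $p\le\infty$ and take logarithms. ∎

**Lemma 5 (Independent relations have large minors).** Let $\varphi,g,\tau$ be as above, let $n_1\mid\varphi(\sigma)$, and put $\mu=(\log n_1)/g$. Suppose that integers $K\ge0$, $N\ge1$ and a real number $\varepsilon\ge1$ satisfy

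$$
|K\operatorname{ht}(\tau)-\mu/d|\le\varepsilon,\qquad N\operatorname{ht}(\tau)\le\varepsilon.
$$

Let $\mathbf w_1,\dots,\mathbf w_k\in\mathbb Z[x]^d$, with $k\ge1$, have degree at most $N$ and be independent at $\tau$. Assume that each polynomial

$$
L_i(x)=\sum_{a=1}^dw_{i,a}(x)x^{K(a-1)}
$$

satisfies $n_1\mid L_i(\sigma)$. If all $k\times k$ minors have length at most $A$, then

$$
\log A\ge k\mu/d-O(\varepsilon).
$$

**Proof.** Put $Z=\tau^K$, so that $\operatorname{ht}(Z)=\mu/d+O(\varepsilon)$. Identify $\overline{\mathbb Q}^{\,d}$ with the polynomials in $Y$ of degree less than $d$.

First consider a $k'$-dimensional space of such polynomials, all vanishing at $Z$. We claim that its Plücker vector $\Omega$ satisfies

$$
\operatorname{ht}[\Omega]\ge k'\operatorname{ht}(Z)-O(1). \tag{9}
$$

This is trivial for $k'=0$. Otherwise, the Wronskian $W$ of a basis is nonzero. It is divisible by $(Y-Z)^{k'}$, because multiplying each function by a common factor multiplies the Wronskian by the $k'$-th power of that factor. The coefficients of $W$ are linear forms in $\Omega$ with bounded integer coefficients. Thus $\operatorname{ht}[W]\le\operatorname{ht}[\Omega]+O(1)$, and (H3) gives (9).

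Let $\omega=\mathbf w_1\wedge\dots\wedge\mathbf w_k$. If every $L_i(\tau)$ vanishes, then (9) and Lemma 4, applied with divisor $1$, give

$$
k\operatorname{ht}(Z)\le\log A+dN\operatorname{ht}(\tau)+O(1).
$$

This proves the lemma in that case.

Otherwise, consider the contraction

$$
\omega'=\sum_i(-1)^{i-1}L_i\,\mathbf w_1\wedge\dots\wedge\widehat{\mathbf w_i}\wedge\dots\wedge\mathbf w_k.
$$

Its value at $\sigma$ is divisible by $n_1$. Its coordinates are $\omega'_I=\sum_{a\notin I}\pm x^{K(a-1)}\omega_{I\cup\{a\}}$. They have length at most $dA$ and degree at most $dN+(d-1)K$.

Moreover, $\omega'(\tau)$ is a Plücker vector of the $(k-1)$-dimensional space of combinations of the $\mathbf w_i(\tau)$ that vanish at $Z$. By (9) and Lemma 4,

$$
(k-1)\operatorname{ht}(Z)\le\log A+(d-1)\operatorname{ht}(Z)-\mu+O(\varepsilon).
$$

Substituting $\operatorname{ht}(Z)=\mu/d+O(\varepsilon)$ finishes the proof. ∎

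### 6.2 Finding a grid

For a unit $\sigma$ modulo $n$, an integer $K\ge0$ and $\mathbf u\in\mathbb Z_{\ge0}^d$, put

$$
\mathbf z(\sigma,K,\mathbf u)=\big(\sigma^{K(a-1)+u_a}\big)_{a=1}^d.
$$

**Lemma 6 (Uniformly bad candidates contain a grid).** For $0<\delta<1$ and $R\ge2d$, there is $N=N(d,\delta,R)$ with the following property. Let $0<\theta<1$ satisfy $\theta+d\delta\le1$. Suppose that one of these conditions holds:

1. $\varrho(\mathbf z(\sigma,K,\mathbf u))\le n^\theta$ for all $\mathbf u\in\{0,\dots,N\}^d$.
2. $\varrho_2(\mathbf z(\sigma,k,\mathbf 0))\le n^\theta$ for all $k\ge0$.

Then there are $J\subset\{1,\dots,d\}$ with $|J|\ge2$, and integers $\kappa\ge1$ and $u_a\ge0$ with $u_a+\kappa R\le N$, such that

$$
s=\sigma^\kappa,\qquad y_a=\sigma^{K(a-1)+u_a}\quad(a\in J)
$$

admit a grid of side $R$ with $B\le n^{\theta+d\delta}$.

**Proof.** Define the colour of a relation $\mathbf h$ to be its support $J$ together with the numbers

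$$
B_a=n^{\delta\lceil\log|h_a|/(\delta\log n)\rceil}\qquad(a\in J).
$$

Relations with $r(\mathbf h)\le n^\theta$ have at most $(3+1/\delta)^d$ colours. Each such colour has $|J|\ge2$ and $B\le n^{\theta+d\delta}$.

In case 1, choose such a relation for every $\mathbf u$ and apply Gallai's theorem.

In case 2, colour $k$ by such a two-term relation for $\mathbf z(\sigma,K+k,\mathbf 0)$. Van der Waerden's theorem gives a monochromatic progression $k_0+\kappa_0i$, $|i|\le R$, in an interval $[0,N']$ depending only on $d,\delta,R$. Let the common support be $\{a,a'\}$, with $a<a'$. Put

$$
u_a=(a-1)k_0,\qquad u_{a'}=(a'-1)k_0,\qquad\kappa=(a'-a)\kappa_0.
$$

A two-term congruence depends only on the ratio of the two residues. The relation chosen at $k_0+\kappa_0(i_{a'}-i_a)$ therefore satisfies (2) at the index $(i_a,i_{a'})$. Any $N\ge dN'$ suffices. ∎

### 6.3 Main convergence theorem

**Theorem 7 (Every exponent below $1/d$ is attained at every modulus).** Let $d\ge2$ and $0<\theta<1/d$. There are $m_0$ and $N_*$, depending only on $d$ and $\theta$, such that every admissible pair of prime order $m\ge m_0$ has the following properties.

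**(i)** Some $\mathbf z=\mathbf z(\sigma,K,\mathbf u)\in H^d$, with $\sigma\in H$ and $\mathbf u\in\{0,\dots,N_*\}^d$, satisfies

$$
\varrho(\mathbf z)>n^\theta,\qquad e^2(\mathbf z)\le C_{d,\alpha}(\log n)^{d-1}n^{-\alpha\theta}.
$$

**(ii)** Some power-form vector $\mathbf z\in H^d$ satisfies $\varrho_2(\mathbf z)>n^\theta$.

Since $K$ matters only modulo $m$, the pool in (i) has $O_{d,\theta}(m^2)$ members.

**Proof.** By (1), it suffices to prove the bounds on $\varrho$ and $\varrho_2$.

*Step 1: parameters.* Let $\delta>0$ be small in terms of $d$ and $\theta$. Put $\eta_0=1$, and for $0\le\nu\le1/\delta$ define

$$
R_\nu=\max(2d,\lceil C_1/\eta_\nu\rceil),\qquad N_\nu=N(d,\delta,R_\nu),\qquad\eta_{\nu+1}=\min(\eta_\nu,\delta/N_\nu).
$$

Let $N_*=\max_\nu N_\nu$, and take $m_0>\max(N_*,d+1,\exp(1/\delta))$. Since $n>m$, we have $\varepsilon:=\delta\log n\ge1$.

For $\eta>0$, define

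$$
\mu(\eta)=\max_{\sigma,\varphi}\frac{\log\gcd(n,\varphi(\sigma))}{\deg\varphi}.
$$

Here $\sigma$ ranges over $H\setminus\{1\}$. The polynomial $\varphi$ ranges over primitive irreducible polynomials of degree between $1$ and $d$ whose roots have height at most $\eta\log n$. The maximum exists because $\varphi=x$ is allowed and only finitely many values occur.

The function $\mu(\eta)$ is nondecreasing, with values in $[0,\log n]$. Hence some $\nu\le1/\delta$ satisfies

$$
\mu(\eta_\nu)\le\mu(\eta_{\nu+1})+\varepsilon. \tag{10}
$$

Fix this $\nu$, and write $\mu=\mu(\eta_{\nu+1})$, $R=R_\nu$ and $N=N_\nu$.

*Step 2: placing the grid.* If $\mu=0$, take $\sigma=t$ and $K=0$.

Otherwise, let $(\sigma,\varphi)$ attain $\mu$, put $n_1=\gcd(n,\varphi(\sigma))>1$, and let $\tau$ be a root of $\varphi$. Since $\sigma$ is a unit, $\tau\ne0$. Suppose $\tau$ were a root of unity of order $q$. Then $\sigma^q\equiv1\pmod{n_1}$, so $m\mid q$. This would give $\deg\varphi\ge m-1>d$. Therefore

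$$
0<\operatorname{ht}(\tau)\le\varepsilon/N.
$$

Choose $K\ge0$ with $|K\operatorname{ht}(\tau)-\mu/d|\le\varepsilon$.

Suppose that (i) or (ii) fails. Lemma 6 supplies a grid with $s=\sigma^\kappa$. Here $s\ne1$, because $1\le\kappa\le N<m$. Apply Proposition 3, and write

$$
\Theta=\log B\le(\theta+d\delta)\log n,\qquad\beta=\min_{a\in J}\log B_a\ge0.
$$

By Proposition 3(a), every irreducible factor of $f$ is allowed in the definition of $\mu(\eta_\nu)$. Using $\gcd(n,vw)\le\gcd(n,v)\gcd(n,w)$ and (10), we obtain $\log n_f\le D(\mu+\varepsilon)$. Thus

$$
\log n\le\log c+D\mu+O(\varepsilon). \tag{11}
$$

*Step 3: the trade-off.* We claim that

$$
\log n\le d\Theta+O(\varepsilon). \tag{12}
$$

If $\mu=0$, this follows from (11) and Proposition 3(b). Assume $\mu>0$, and put $\xi=\tau^\kappa$.

Take any $k$-frame at $\xi$ modulo $n_1$, of size $A$. Replace each entry $w_a(x)$ by $x^{u_a}w_a(x^\kappa)$, and insert zeros outside $J$. The resulting vectors have degree at most $N$ and are independent at $\tau$. They satisfy the congruences of Lemma 5, and their minors have length at most $A$. Hence

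$$
k\mu/d\le\log A+O(\varepsilon). \tag{13}
$$

Suppose first that $f(\xi)\ne0$, and put $k=\ell+D+1\le d$. Proposition 3(c) and (13) give $\mu\le d\Theta/k+O(\varepsilon)$. By (11) and Proposition 3(b),

$$
\log n\le\Big(\ell+1+\frac{Dd}{k}\Big)\Theta+O(\varepsilon).
$$

Since $d-Dd/k=d(\ell+1)/k\ge\ell+1$, this proves (12).

Suppose now that $f(\xi)=0$. Then $\varphi(x)$ divides $f(x^\kappa)$ in $\mathbb Z[x]$, so $n_1\mid n_f$. Thus (13) applies to both frames in Proposition 3(d). With $y=(\ell+D)\mu/d$, it gives

$$
y\le\Theta-\beta+O(\varepsilon),\qquad
\log c\le(\ell+1)\Theta+(D-1)\beta-y+O(\varepsilon).
$$

Put $\gamma=Dd/(\ell+D)$. Then $\gamma\ge D\ge1$ and $D\mu=\gamma y$. From (11),

$$
\begin{aligned}
\log n&\le(\ell+1)\Theta+(D-1)\beta+(\gamma-1)y+O(\varepsilon)\\
&\le(\ell+\gamma)\Theta-(\gamma-D)\beta+O(\varepsilon).
\end{aligned}
$$

Since $d-\gamma=d\ell/(\ell+D)\ge\ell$, this again proves (12).

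Dividing (12) by $\log n$ gives $1\le d\theta+C\delta$, where $C$ depends only on $d$. This is false once $\delta$ is small enough. ∎

### 6.4 Sharpness of the exponent

The next statement is Proposition 4.9 of Lyu (2026b), whose argument applies unchanged to all of $H^d$ and to composite moduli.

**Proposition 8 (The repunit obstruction).** Let $m>d$ be prime, and let $(n,t)=(\Phi_m(b),b)$ be as in Example 2. Every $\mathbf z\in H^d$ satisfies

$$
\varrho(\mathbf z)\le\varrho_2(\mathbf z)\le b^{\lfloor m/d\rfloor}<n^{1/d},
\qquad e^2(\mathbf z)>2n^{-\alpha/d}.
$$

**Proof.** Write the entries of $\mathbf z$ as powers of $b$. Two of the $d$ exponents have cyclic distance $k\le\lfloor m/d\rfloor$ modulo $m$. They give a relation with nonzero entries $b^k$ and $-1$. Finally, $\lfloor m/d\rfloor\le(m-1)/d$ and $b^{m-1}<n$. ∎

**Corollary 9 (Exact limiting exponent).** Define

$$
\vartheta(d,m)=\liminf_{n\to\infty}\ \max_{\mathbf z\in H^d}\frac{-\log e^2(\mathbf z)}{\log n},
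$$

where the lower limit runs over admissible pairs of order $m$. Then

$$
\lim_{\substack{m\to\infty\\ m\text{ prime}}}\vartheta(d,m)=\frac\alpha d.
$$

**Proof.** Proposition 8 gives $\vartheta(d,m)\le\alpha/d$. For every $\theta<1/d$, Theorem 7 gives $\vartheta(d,m)\ge\alpha\theta$ once $m$ is large. ∎

If $n$ is restricted to primes, the lower bound on the exponent still holds. The upper bound holds whenever $\Phi_m$ takes infinitely many prime values, as Bunyakovsky's conjecture predicts.

## 7 The exact exponent of averaging over the candidate pool

At $n=\Phi_m(b)$, the generator $b$ alone keeps the arithmetic mean of the squared errors above a constant times $n^{-\alpha/(m-1)}$. The geometric mean behaves differently. For $d=2$, we determine its exponent for every odd prime $m$.

**Theorem 10 (A sharp product inequality).** Every admissible pair of odd prime order $m$ satisfies

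$$
\prod_{k=1}^{m-1}\varrho\big((1,t^k)\big)\ge m^{-m/2}\,n^{(m+1)/4}.
$$

For the pairs of Example 2, the product is less than $n^{(m+1)/4}$.

**Proof.** For $1\le k<m$, choose a relation $(u_k,-v_k)$ attaining $\varrho((1,t^k))$. This index is less than $n$, so $u_kv_k\ne0$. Put $u_0=v_0=1$. Then $u_k\equiv v_kt^k\pmod n$ for all $k$.

Let $\zeta=\exp(2\pi\mathrm i/m)$. For $S\subset\mathbb Z/m\mathbb Z$, let $\Delta_S$ be the determinant of the $m\times m$ matrix whose $(k,l)$ entry is

$$
u_k\zeta^{kl}\quad\text{if }l\in S,\qquad v_k\zeta^{kl}\quad\text{if }l\notin S.
$$

*Nonvanishing.* Multilinearity in the columns gives

$$
\sum_S\Delta_Sx^{|S|}=\det(\zeta^{kl})\,P(x),\qquad P(x)=\prod_{k=0}^{m-1}(u_kx+v_k).
$$

The Vandermonde determinant is nonzero, and $P$ has $m$ real nonzero roots. The two middle coefficients of $P$ cannot both vanish. If they did, a derivative of $P$ would have a multiple root at $0$. By Rolle's theorem, a multiple root of the derivative of a real-rooted polynomial is a multiple root of that polynomial. Repeating this would give $P(0)=0$.

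We can therefore fix $S$ with $|S|\in\{(m-1)/2,(m+1)/2\}$ and $\Delta_S\ne0$.

*Divisibility.* For $1\le i<m$, let $\mathfrak a_i=(n,\zeta^i-t)\subset\mathbb Z[\zeta]$. Admissibility gives $n\mid\Phi_m(t)$, so $\mathfrak a_i$ has norm $n$. These ideals are pairwise coprime. Indeed, $\mathfrak a_i+\mathfrak a_{i'}$ contains both $n$ and $\zeta^i-\zeta^{i'}$, and the latter divides $m$.

Modulo $\mathfrak a_i$, we have $u_k\zeta^{kl}\equiv v_k\zeta^{k(l+i)}$. Columns $l$ and $l+i$ are thus congruent whenever $l\in S$ and $l+i\notin S$. Let $N_i$ count these pairs, which are disjoint. Subtracting one column from the other in each pair shows that $\Delta_S\in\mathfrak a_i^{N_i}$. Moreover,

$$
\sum_{i=1}^{m-1}N_i=|S|(m-|S|)=\frac{m^2-1}{4}.
$$

Hence the field norm of $\Delta_S$ has absolute value at least $n^{(m^2-1)/4}$.

*Size.* By Hadamard's inequality, each of the $m-1$ conjugates of $\Delta_S$ has absolute value at most

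$$
m^{m/2}\prod_k\max(|u_k|,|v_k|)\le m^{m/2}\prod_{k=1}^{m-1}\varrho\big((1,t^k)\big).
$$

Comparing the two bounds proves the inequality.

For Example 2, we have $\varrho((1,b^k))\le b^{\min(k,m-k)}$. The product is at most $b^{(m^2-1)/4}<n^{(m+1)/4}$. ∎

Combining Theorem 10 with (1) gives the following.

**Corollary 11 (The geometric mean of the errors).** For every admissible pair of odd prime order $m$,

$$
\Big(\prod_{k=1}^{m-1}e^2\big((1,t^k)\big)\Big)^{1/(m-1)}
\le C_{2,\alpha}\,m^{3\alpha/4}(\log n)\,n^{-\frac{\alpha(m+1)}{4(m-1)}}.
$$

For the pairs of Example 2, the left side is at least $2n^{-\alpha(m+1)/(4(m-1))}$.

## 8 Conclusion

A subgroup of large fixed order guarantees a squared-error exponent arbitrarily close to $\alpha/d$ at every admissible modulus, and no choice of coordinates from it guarantees more. Repunit moduli are therefore asymptotically the worst case. In dimension two they are also extremal for the geometric mean, for every odd prime order. There, as $m$ grows, the guaranteed exponents of the worst generator, the geometric mean and the best generator tend to $0$, $\alpha/4$ and $\alpha/2$.

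Two questions remain open. The first is whether exact power-form vectors reach $\alpha/d$ for the full error when $d\ge3$. By Theorem 7(ii), two-term relations alone cannot prevent this. The second is whether the threshold $m_0$ can be made polynomial in $d$ and $1/\epsilon$.
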